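# Convergence of the one-at-a-time projection method for variational inequalities of the form $A'TA$, with application to asymmetric traffic assignment

Claude

*Autonomous unpublished manuscript*

Bertsekas and Gafni [4] proved that the projection method solves a variational inequality with operator $A'TA$ at a linear rate when $T$ is Lipschitz continuous and strongly monotone, the constraint set is polyhedral, and the stepsize is small. They left open the convergence of the version that updates one block of variables at a time, unless $T$ is a gradient. We prove it under their assumptions on $T$, for any solvable problem on a product of $M$ closed convex sets in $\mathbf R^n$. The metric is fixed, each block is updated once per sweep in any order, and the stepsize is any constant below an explicit bound that does not involve the geometry of the sets. The iterates converge to a solution along a path of finite length, at a linear rate if the sets are polyhedral. For $M\ge3$, linear examples show that the stepsize bound cannot be enlarged by more than an absolute constant factor.

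*Key words:* Projection Methods, Variational Inequalities, Gauss–Seidel Methods, Traffic Assignment.

## 1. Introduction

Let $X=X_1\times\dots\times X_M\subset\mathbf R^n$ be a product of nonempty closed convex sets. Let $A=[A_1,\dots,A_M]$ be a nonzero $m\times n$ matrix partitioned accordingly, and put $Y=AX$. We seek $x^*\in X$ with

$$(x-x^*)'A'T(Ax^*)\ge0,\quad\forall x\in X.\tag{1}$$

The operator $T:Y\to\mathbf R^m$ need not be a gradient. We assume that, for some $0<\lambda\le L$ and all $y_1,y_2\in Y$,

$$|T(y_1)-T(y_2)|\le L|y_1-y_2|,\tag{2}$$

$$[T(y_1)-T(y_2)]'(y_1-y_2)\ge\lambda|y_1-y_2|^2.\tag{3}$$

We also assume that (1) has a solution, as it does when $X$ is compact or polyhedral. A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\|\cdot\|$ the induced matrix norm, and $x^i$ the $i$th block of $x$.

Let $S$ be symmetric positive definite, and let $P^S_X$ be the projection on $X$ in the norm defined by $S$. The main result of [4, Proposition 1] is that for polyhedral $X$ and small $\alpha>0$ the iteration

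$$x_{k+1}=P^S_X[x_k-\alpha S^{-1}A'T(Ax_k)]\tag{4}$$

converges linearly to a single solution.

The experiments in [4] favored a *one-at-a-time* version of (4). Take $S$ block diagonal with blocks $S_i$. A *sweep* starts from $z=x_k$ and performs the replacements

$$z^i\leftarrow P^{S_i}_{X_i}[z^i-\alpha S_i^{-1}A_i'T(Az)]\tag{5}$$

once for each $i$, always using the current $z$. The result is $x_{k+1}$. The order of the blocks may change from sweep to sweep. For $M=1$ this is (4).

Two questions raised in [4] are what holds for nonpolyhedral $X$, and whether (5) converges when $T$ is not a gradient. For iteration (4), the first has a standard answer. The operator $A'TA$ is cocoercive, so (4) with $S=I$ converges on any closed convex set when $\alpha<2\lambda/(L\|A\|)^2$ [9, 17]. That theory gives $|x_{k+1}-x_k|=o(k^{-1/2})$ [8].

For (5), the gradient case is treated by descent arguments [3, 12]. Decomposition methods for nonsymmetric problems on product sets were studied by Pang [15]. The closest result we know is due to Chow, Wu and Yin [6, Theorems 3.4 and 3.6], who apply cyclic updates to cocoercive equations. They need either stepsizes tending to zero, or a quasi-strong monotonicity condition. That condition forces uniqueness of the solution, and its modulus limits the stepsize. The cyclic methods of [16, 18] handle general monotone operators, but they change the iteration by adding extrapolation.

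In Section 2 we extend the theorem of [4] to the unmodified method (5) and to arbitrary closed convex $X_i$. With $S=I$, it suffices that

$$0<\alpha\le\frac{\lambda}{3L^2\|A\|^2(1+\lceil\log_2M\rceil)},\tag{6}$$

and larger steps are allowed when $T$ is close to a gradient. To our knowledge this is the first convergence theorem for (5) with constant stepsize that covers all $T$ satisfying (2) and (3). For (4) itself, with small stepsize, it improves $o(k^{-1/2})$ to $o(k^{-1})$. Section 3 applies the theorem to traffic assignment, and Section 4 shows that the stepsize condition has the right order. We do not consider metrics that vary from sweep to sweep.

The proof replaces descent by an inequality for closed polygons, and it adapts several known ideas.

- Testing against the square root of the Laplacian in time is a discrete form of the half-derivative method for parabolic equations (see [1]). It is also an instance of the multipliers of Zames and Falb [19].
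- The logarithm comes from the dyadic argument for triangular truncation of matrices [11]. For linear Gauss–Seidel methods see [14].
- The length estimate uses angle-boundedness [2], and a potential modelled on the mean width argument for self-contracted curves [7, 13].

## 2. The one-at-a-time method for variational inequalities

The substitution $x\mapsto S^{1/2}x$ replaces $S$ by $I$ and $A$ by $AS^{-1/2}$, so we take $S=I$. By (3), all solutions have the same image $y^*$, and the solution set is $X^*=\{x\in X\mid Ax=y^*\}$. Let $\rho(x)$ be the distance from $x$ to $X^*$.

We measure the asymmetry of $T$ by any $\sigma\ge0$ for which, on $Y$,

$$T=\nabla f+G,\qquad |G(y_1)-G(y_2)|\le\sigma\lambda|y_1-y_2|,\tag{7}$$

with $f$ continuously differentiable near $Y$. This is no restriction on $T$: by (2) and (3), the choice $f(y)=\lambda|y|^2/2$ gives $\sigma=(L^2/\lambda^2-1)^{1/2}$. Put

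$$a=\max_i\|A_i\|,\qquad K=\|A\|\min\{(1+\lceil\log_2M\rceil)\|A\|,\ \sqrt M\,a\}.\tag{8}$$

Our condition on the stepsize $\alpha>0$ is

$$\delta:=1-\alpha\left[\tfrac12La^2+\sigma(L+\lambda)K\right]>0.\tag{9}$$

Since $a^2\le\|A\|^2\le K$, condition (6) implies (9) for the value of $\sigma$ just given.

If $X$ is polyhedral, Hoffman's error bound [10] provides a constant $H$ with

$$\rho(x)\le H|Ax-y^*|,\quad\forall x\in X.\tag{10}$$

**Proposition 1.** *Assume (2), (3), (7), (9) and $X^*\neq\emptyset$. Let $\{x_k\}$ be generated from $x_0\in X$ by sweeps (5) in arbitrary orders.*

(a) *We have $\sum_k|x_{k+1}-x_k|<\infty$, and $\{x_k\}$ converges to some $x^*\in X^*$. Moreover $|Ax_k-y^*|^2=O(k^{-1}\log k)$.*

(b) *If $X$ is polyhedral, then $|x_k-x^*|\le q\beta^k$ for some $q>0$, where*

$$\beta^2=\frac{\Gamma}{1+\Gamma},\qquad\Gamma=\frac{6(1+\sqrt2\sigma)^2(1+\alpha LK)^2}{\delta^2}\left(1+\frac{2H^2}{\alpha\lambda}\right).\tag{11}$$

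(c) *If $M=1$ and also $\alpha\le2\lambda/(L\|A\|)^2$, then $|x_{k+1}-x_k|=o(1/k)$ and $|Ax_k-y^*|^2=o(1/k)$.*

The constant $H$ enters the rate but not the stepsize condition.

For the rest of this section and the appendix we replace $T$ by $\alpha T$, and so **assume $\alpha=1$**. This multiplies $L$ and $\lambda$ by $\alpha$ and leaves $\sigma$ and $\delta$ unchanged. Put

$$\theta=1-\tfrac12La^2-\sigma\lambda K=\delta+\sigma LK.$$

By (9), both $\sigma\lambda K$ and $\sigma LK$ are less than 1.

For $x\in X$ let $B(x)=A'T(Ax)+N_X(x)$, where $N_X(x)$ is the normal cone. Then $0\in B(x)$ exactly when $x\in X^*$, and

$$(b-e)'(x-z)\ge\lambda|Ax-Az|^2,\quad\forall b\in B(x),\ e\in B(z).\tag{12}$$

In particular,

$$\lambda|Ax-y^*|^2\le|b|\rho(x),\quad\forall b\in B(x).\tag{13}$$

Hence $\rho\to0$ along any bounded sequence that has elements of $B$ tending to zero.

For $x\in X$ and $t>0$ there is a unique $v\in X$ with $(x-v)/t\in B(v)$, because this is a variational inequality with a Lipschitz, strongly monotone operator. By (12),

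$$|v-z|^2\le|x-z|^2-|x-v|^2,\quad\forall z\in X^*.\tag{14}$$

For $t=1$ we call $x\to v$ a *proximal step*. By (14), repeated proximal steps give a bounded sequence along which $\rho$ decreases to zero.

The first lemma compares the operator values met during a sweep with the value at its end.

**Lemma 1.** *Let $F:Y\to\mathbf R^m$ have Lipschitz constant $\ell$. Let $x,x^+\in X$, $t\in[0,1]$, and let $z_j$ take its first $j$ blocks from $x^+$ and the others from $x$. Define $u\in\mathbf R^n$ by $u^j=A_j'F(A[(1-t)z_{j-1}+tz_j])$. Then*

$$|u-A'F(Ax^+)|\le\ell K|x^+-x|.$$

**Proof.** Each block of the difference has norm at most $a\ell\|A\||x^+-x|$. This gives the bound with the second entry of the minimum in (8).

For the first entry, put $\Phi(z)=A'F(Az)$. We claim that for $J=\{p+1,\dots,q\}$ with $q-p\le2^r$,

$$|(u-\Phi(z_q))^J|\le(1+r)\ell\|A\|^2|z_q-z_p|.$$

This is clear if $J$ has one element. Otherwise split $J$ after an index $h$ into parts $J_1,J_2$ of size at most $2^{r-1}$. The vector on the left equals

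$$\big((u-\Phi(z_h))^{J_1},\,(u-\Phi(z_q))^{J_2}\big)+\big((\Phi(z_h)-\Phi(z_q))^{J_1},\,0\big).$$

By induction on $r$ and the orthogonality of $z_h-z_p$ and $z_q-z_h$, the first term has norm at most $r\ell\|A\|^2|z_q-z_p|$. The second has norm at most $\ell\|A\|^2|z_q-z_p|$. This proves the claim, and we take $J=\{1,\dots,M\}$. ∎

For a step from $x\in X$ to $x^+\in X$, write $d=x^+-x$ and

$$W(x,x^+)=f(Ax^+)-f(Ax)+G(Ax^+)'Ad.\tag{15}$$

Call the step *admissible* if

$$W(x,x^+)\le-\theta|d|^2\quad\text{and}\quad|b+d|\le LK|d|\ \text{ for some }b\in B(x^+).\tag{16}$$

**Lemma 2.** *Sweeps and proximal steps are admissible. Every step satisfies*

$$W(x,x^+)\le b'd+\tfrac12\sigma\lambda K|d|^2,\quad\forall b\in B(x^+).\tag{17}$$

**Proof.** Consider a sweep, and number the blocks in the order of their updates. Let $u_T(t)$ and $u_G(t)$ be the vectors of Lemma 1 for $F=T$ and $F=G$. The optimality conditions for the projections say that $\nu=-d-u_T(0)$ lies in $N_X(x^+)$. By Lemma 1, $b=A'T(Ax^+)+\nu$ satisfies $|b+d|\le LK|d|$.

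Also $\nu'd\ge0$, so by (2),

$$u_T(t)'d\le u_T(0)'d+tL\sum_i|A_id^i|^2\le(-1+tLa^2)|d|^2.$$

Integrating $\nabla f=T-G$ along the $M$ segments of the sweep and using Lemma 1 for $G$, we get

$$W(x,x^+)=\int_0^1u_T(t)'d\,dt+\int_0^1[A'G(Ax^+)-u_G(t)]'d\,dt\le-\theta|d|^2.$$

For an arbitrary step, integrate instead along $y(t)=A(x+td)$:

$$W(x,x^+)=\int_0^1T(y(t))'Ad\,dt+\int_0^1[G(y(1))-G(y(t))]'Ad\,dt.$$

By monotonicity the first integral is at most $T(Ax^+)'Ad\le b'd$. The second is at most $\frac12\sigma\lambda|Ad|^2$. This proves (17). For a proximal step we may take $b=-d$, and (16) follows. ∎

Around a closed polygon the terms involving $f$ cancel. The next lemma bounds what remains, with a constant that depends neither on $A$ nor on the number of steps.

**Lemma 3.** *Let $x_0,\dots,x_N\in X$ with $x_N=x_0$. Let $d_k=x_k-x_{k-1}$ and $b_k\in B(x_k)$. Then*

$$-\sum_{k=1}^NW(x_{k-1},x_k)\le\sigma\Big(\sum_{k=1}^N|b_k+d_k|^2\Big)^{1/2}\Big(\sum_{k=1}^N|d_k|^2\Big)^{1/2}.$$

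**Proof.** Take indices modulo $N$, let $N\times N$ matrices act on the index $k$, and write $\langle u,v\rangle=\sum_ku_k'v_k$. Let $(Zu)_k=u_{k-1}$, $\Delta=I-Z$ and $P=(Z+Z')/2$. Then $\Delta'\Delta=\Delta+\Delta'=2(I-P)$. Define $\Lambda=(\Delta'\Delta)^{1/2}$.

On $[-1,1]$ we have $\sqrt{1-t}=1-\sum_{j\ge1}c_jt^j$, with $c_j>0$ and $\sum c_j=1$. Since $P$ is symmetric and stochastic, $\Lambda$ is symmetric with zero row sums and nonpositive off-diagonal entries. Therefore

$$\langle u,\Lambda v\rangle=\tfrac12\sum_{k\ne l}|\Lambda_{kl}|\,(u_k-u_l)'(v_k-v_l).\tag{18}$$

Put $y_k=Ax_k$ and $g_k=G(y_k)$. Applying (7) and (12) to each term of (18) gives

$$\langle g,\Lambda g\rangle\le\sigma^2\lambda^2\langle y,\Lambda y\rangle,\qquad\lambda\langle y,\Lambda y\rangle\le\langle b,\Lambda x\rangle.$$

The matrix $\Delta$ is normal. In an orthonormal basis of its complex eigenvectors, the eigenvalues of $\Lambda$ are the moduli of those of $\Delta$. The Cauchy–Schwarz inequality in this basis yields

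$$-\sum_kW(x_{k-1},x_k)=-\langle g,\Delta y\rangle\le\langle g,\Lambda g\rangle^{1/2}\langle y,\Lambda y\rangle^{1/2}\le\sigma\langle b,\Lambda x\rangle.$$

Since $\Delta$ commutes with $\Lambda$, we have $\langle d,\Lambda x\rangle=\frac12\langle x,\Lambda^3x\rangle\ge0$. Thus $\langle b,\Lambda x\rangle\le\langle b+d,\Lambda x\rangle$. The lemma now follows from $\langle\Lambda x,\Lambda x\rangle=\langle d,d\rangle$. ∎

To use Lemma 3 we must close a trajectory at small cost. Fix $x\in X$ and $b\in B(x)$, and put $v_0=x$, $w_0=b$. For $j\ge1$ define $v_j,w_j$ by

$$v_j=x-jw_j,\qquad w_j\in B(v_j).$$

With $p_j=|w_j|$, we have for $j\ge1$

$$p_j\le p_{j-1},\qquad p_j\le\rho(x)/j,\qquad|v_j-v_{j-1}|\le p_j.\tag{19}$$

To see this, let $i=j-1$. By (12), $(w_j-w_i)'(iw_i-jw_j)\ge0$. Hence $(p_i-p_j)(ip_i-jp_j)\le0$, which excludes $p_j>p_i$. The second inequality follows from (14). For the third, take the inner product of $v_i-v_j=w_j+i(w_j-w_i)$ with $v_i-v_j$ and use (12).

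Call an infinite sequence $\{x_k\}$ admissible if all its steps are. For such a sequence let $d_k=x_k-x_{k-1}$, let $b_k\in B(x_k)$ be given by (16), and put

$$R_s=\sum_{k>s}|d_k|^2.$$

Note that $|b_k|\le(1+LK)|d_k|$.

**Lemma 4.** *Let $\{x_k\}$ be admissible and $s\ge1$. Form $p_j$ from $x=x_s$, $b=b_s$, and let $C_1=6(1+\sqrt2\sigma)^2/\delta^2$. Then*

$$R_s\le C_1\sum_{j\ge0}p_j^2\le C_1|b_s|\,(|b_s|+2\rho(x_s)).\tag{20}$$

*If $\{x_k\}$ is bounded, then $R_s=O(1/s)$.*

**Proof.** Fix $N>s$ and $J\ge1$. Form a closed polygon from four parts:

1. Follow $x_s,\dots,x_N$, and then take $J$ proximal steps, ending at a point $u_J$.
2. Step to the projection of $u_J$ on $X^*$. From there move to the projection of $v_J$ on $X^*$ in $J$ equal steps.
3. Step to $v_J$.
4. Follow $v_J,v_{J-1},\dots,v_0=x_s$.

As elements of $B$, use the vectors from (16) in part 1, zero in part 2, and $w_j$ at $v_j$. Let $R$ be the sum of $|d|^2$ over part 1, and let $E$ be the sum of $|d|^2+|b|^2$ over parts 2–4. The sequences $u_J$ and $v_J$ are bounded, and their distances from $X^*$ tend to zero. So (19) gives

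$$\limsup_{J\to\infty}E\le2\sum_{j\ge0}p_j^2.$$

By (17), $W\le|d|^2+|b|^2$ on parts 2–4. Lemma 3 and (16) now give

$$\theta R-E\le\sigma(LK\sqrt R+\sqrt{2E})(\sqrt R+\sqrt E).$$

With $\gamma=(1+\sqrt2\sigma)/\delta\ge1$, this implies

$$R\le\gamma\sqrt{RE}+\gamma E\le\tfrac12R+\tfrac32\gamma^2E.$$

Thus $R\le3\gamma^2E$. Letting $J\to\infty$ and then $N\to\infty$ proves the first inequality in (20). The second follows from

$$\sum_{j\ge1}p_j^2\le\int_0^\infty\min\{p_0,\rho(x_s)/t\}^2\,dt=2p_0\rho(x_s).$$

If the sequence is bounded, (20) gives $R_s\le C|d_s|$ for some $C$. Hence

$$R_{2s}\le C\min_{s<k\le2s}|d_k|\le C(R_s/s)^{1/2}.$$

The numbers $r_i=2^iR_{2^i}$ therefore satisfy $r_{i+1}\le2C\sqrt{r_i}$, and so are bounded. ∎

The last lemma, which is proved in the appendix, passes from squared steps to length.

**Lemma 5.** *There is a constant $C_2$, depending only on $n,\lambda,L,\sigma,K,\delta$, such that every bounded admissible sequence satisfies*

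$$\sum_{k\ge1}|d_k|\le C_2\Big(R_0^{1/2}+\sup_k\rho(x_k)\Big).$$

**Proof of Proposition 1.** (a) By Lemmas 2 and 4, $R_0<\infty$, so $b_k\to0$. Fix $\bar x\in X^*$. We first show that for each $\varepsilon>0$,

$$\sup_k\,[\rho(x_k)-\varepsilon|x_k-\bar x|]<\infty.\tag{21}$$

Otherwise there is a subsequence along which $t_k=|x_k-\bar x|\to\infty$, $\rho(x_k)\ge\varepsilon t_k$, and $(x_k-\bar x)/t_k$ converges to a recession direction $e$ of $X$. By (13), $\lambda|A(x_k-\bar x)|^2\le|b_k|t_k$, so $Ae=0$. Then $\bar x+t_ke\in X^*$ and $\rho(x_k)=o(t_k)$, a contradiction.

For $N\ge1$, continue $x_0,\dots,x_N$ by proximal steps. The resulting sequence is bounded and admissible, and $\rho$ does not increase after time $N$. By (20) with $s=1$, its value of $R_0$ is bounded independently of $N$. Apply Lemma 5, and then (21) with $\varepsilon=1/(2C_2)$. With constants $C_3,C_4$ independent of $N$, we obtain

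$$\sum_{k\le N}|d_k|\le C_3+C_2\max_{k\le N}\rho(x_k)\le C_4+\tfrac12\sum_{k\le N}|d_k|.$$

So the length is finite and $\{x_k\}$ converges. Its limit is in $X^*$ by (13), and Lemma 4 gives $R_k=O(1/k)$.

For the rate, fix $k\ge2$ and put $h=\lfloor\log_2k\rfloor$. For $0\le i\le h$ let

$$J_i=\{k+2^i-1,\dots,k+2^{i+1}-2\},\qquad E_i=\sum_{j\in J_i}|d_j|^2,$$

and choose $k_i\in J_i$ with $|d_{k_i}|^2\le2^{-i}E_i$. Then $k_0=k$ and $|x_{k_{i+1}}-x_{k_i}|^2\le3\cdot2^i(E_i+E_{i+1})$. By (12), with $C$ independent of $i$ and $k$,

$$|Ax_{k_{i+1}}-Ax_{k_i}|^2\le C(E_i+E_{i+1}).$$

The Cauchy–Schwarz inequality gives $|Ax_{k_h}-Ax_k|^2\le2ChR_{k-1}=O(k^{-1}\log k)$. By (13),

$$|Ax_{k_h}-y^*|^2=O\big((2^{-h}R_{k-1})^{1/2}\big)=O(1/k).$$

This proves (a).

(b) By (10) and (13), $\rho(x_s)\le H^2|b_s|/\lambda$. So (20) gives $R_s\le\Gamma|d_s|^2=\Gamma(R_{s-1}-R_s)$, that is, $R_s\le\beta^2R_{s-1}$. Hence $|d_{k+1}|\le\beta^kR_0^{1/2}$, and $|x_k-x^*|\le R_0^{1/2}\beta^k/(1-\beta)$.

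(c) By (2) and (3), the map $U(x)=P_X[x-A'T(Ax)]$ satisfies

$$|U(x)-U(z)|^2\le|x-z|^2-(2\lambda-L^2\|A\|^2)|Ax-Az|^2\le|x-z|^2.$$

So $|d_k|$ is nonincreasing. It is summable by (a), hence $o(1/k)$. The last assertion follows from (13). ∎

A linear rate cannot hold for all convex sets. Let $X$ be the unit disc, $Ax$ the first coordinate of $x$, $T(y)=y-1$, and $M=\alpha=1$. Starting from $(0,1)$, the second coordinate of $x_k$ is $(k+1)^{-1/2}$.

## 3. Application to the traffic assignment problem

In the model of [4, Section 3] there are $M$ origin–destination (OD) pairs, each with finitely many paths. The set $X_i$ is the simplex of path flows meeting the demand of pair $i$. The matrix $A$ is the link–path incidence matrix, and $T(y)$ is the vector of link travel times at link flows $y$. The solutions of (1) are the user equilibria. For diagonal $S$, step (5) is a projection on one simplex, followed by an update of the travel times.

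Let $n_{il}$ be the number of paths of pair $i$ that use link $l$. Let $\mu$ be the largest number of pairs having a path through any one link. For a path $p$ of pair $i$, take $s_p=\sum_{l\in p}n_{il}$ as the diagonal entry of $S$, and put

$$\bar K=\min\{(1+\lceil\log_2M\rceil)\mu,\ \sqrt{M\mu}\}\le M.$$

**Corollary.** *Assume (2), (3) and (7). With this $S$, and with*

$$0<\alpha<\left[\tfrac12L+\sigma(L+\lambda)\bar K\right]^{-1},$$

*the path flows generated by the sweeps (5) converge linearly to an equilibrium. In particular, $\alpha=1/L$ works on every network if $\sigma<1/(4M)$.*

**Proof.** The Cauchy–Schwarz inequality on each link gives

$$|A_iu^i|^2\le\sum_ps_p(u^i_p)^2,\qquad|Au|^2\le\mu\sum_i|A_iu^i|^2.$$

For the matrix $AS^{-1/2}$ we thus have $a\le1$ and $K\le\bar K$. Apply Proposition 1(b). ∎

## 4. An example limiting the stepsize

For $M\ge3$ define

$$\kappa_M=\frac1{2M^2}\sum_{1\le p<M/2}(M-2p)\cot\frac{\pi p}M>0.$$

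Since $\cot\pi t\ge(1-2t)/(\pi t)$ on $(0,\frac12)$,

$$\kappa_M\ge\frac1{2\pi}\int_1^{M/2}\Big(1-\frac{2p}M\Big)^2\frac{dp}p\ge\frac1{2\pi}\Big(\ln\frac M2-\frac32\Big).$$

Hence $\kappa_M\ge c\ln M$ for all $M\ge3$, with an absolute constant $c>0$.

**Proposition 2.** *Let $M\ge3$, $\sigma\ge0$ and $0<\lambda\sqrt{1+\sigma^2}\le L$. Suppose that*

$$\alpha L\Big[\frac{M-1}{4M}+\sigma\kappa_M\Big]>1.\tag{22}$$

*For every sufficiently small $\varepsilon>0$ there is a problem (1) with a unique solution and the following properties. Each $X_i$ is $\mathbf R^2$, the operator $T$ is linear and satisfies (2), (3) and (7), and*

$$\|A\|\le1,\qquad a^2=\frac{M-1}{2M}+\frac\varepsilon M.$$

*For some $x_0$, the sweeps with $S=I$ in the order $1,\dots,M$ generate an unbounded sequence.*

For these problems (9) holds whenever $\alpha L[\frac12a^2+2\sigma(1+\lceil\log_2M\rceil)]<1$. So the coefficient $\frac12$ in (9) cannot be reduced, and the second term is correct up to an absolute constant.

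**Proof.** Identify $\mathbf R^2$ with $\mathbf C$, so that a prime becomes the conjugate transpose. Let $\phi_j=M^{-1/2}(e^{2\pi\mathrm ijr/M})_{r=1}^M$ for $0\le j<M$, and put

$$Q=\sum_j\frac jM\phi_j\phi_j',\qquad\Pi=\phi_0\phi_0',$$

$$A=(Q+\varepsilon\Pi)^{1/2},\qquad T=L(I-\Pi)+\lambda(1+\mathrm i\sigma)\Pi.$$

Then (2), (3) and (7) hold with $G=\mathrm i\sigma\lambda\Pi$. The matrix $A$ is invertible, and $\|A\|$ and $a$ are as stated. We have

$$F_\varepsilon:=A'TA=LQ+\varepsilon\lambda(1+\mathrm i\sigma)\Pi.$$

Let $\operatorname{low}$ denote the strictly lower triangular part. A sweep satisfies

$$(I+\alpha\operatorname{low}F_\varepsilon)(x^+-x)=-\alpha F_\varepsilon x.$$

Its matrix therefore has the eigenvalue $1-\alpha t$ whenever

$$\chi(\varepsilon,t):=\det[F_\varepsilon-t(I+\alpha\operatorname{low}F_\varepsilon)]=0.$$

For $r-s=p>0$, we have

$$Q_{rs}=\frac1{M(e^{2\pi\mathrm ip/M}-1)}=-\frac1{2M}\Big(1+\mathrm i\cot\frac{\pi p}M\Big).$$

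Summing these entries gives

$$\tau:=\phi_0'(\operatorname{low}Q)\phi_0=-\frac{M-1}{4M}-\mathrm i\kappa_M.$$

The adjugate of $F_0$ is $c_0\Pi$ with $c_0>0$. Thus at $(0,0)$,

$$\chi=0,\qquad\partial_\varepsilon\chi=c_0\lambda(1+\mathrm i\sigma),\qquad\partial_t\chi=-c_0(1+\alpha L\tau)\ne0.$$

The implicit function theorem gives a root

$$t(\varepsilon)=\frac{\varepsilon\lambda(1+\mathrm i\sigma)}{1+\alpha L\tau}+O(\varepsilon^2).$$

The real part of the leading term has the sign of

$$\operatorname{Re}[(1+\mathrm i\sigma)(1+\alpha L\bar\tau)]=1-\alpha L\Big[\frac{M-1}{4M}+\sigma\kappa_M\Big],$$

which is negative by (22). So $|1-\alpha t(\varepsilon)|>1$ for small $\varepsilon>0$. Take $x_0$ to be a corresponding eigenvector. ∎

For small $\varepsilon$ we also have $\operatorname{Re}x'F_\varepsilon x\ge|F_\varepsilon x|^2/L$, so $F_\varepsilon$ is cocoercive with modulus $1/L$. Given any $\alpha$ and $L$, we can satisfy (22) with $M=3$ by taking $\sigma$ large and $\lambda$ small. The cocoercivity modulus, which determines a safe stepsize for (4), therefore does not determine one for (5).

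## Appendix. Proof of Lemma 5

We begin with a geometric fact about points that are separated from all their successors.

**Lemma A.1.** *For each $n$ and $C\ge1$ there is $c>0$ with the following property. Let $z_1,\dots,z_N\in\mathbf R^n$, let $u_j$ be unit vectors, let $h_j>0$, and put $\varphi_j(z)=u_j'(z-z_j)+h_j$. Suppose that*

$$\varphi_j(z_l)\le0\quad(l>j),\qquad|z_{j+1}-z_j|\le C(h_j+h_{j+1})\quad(j<N).$$

*Then $V:=\max_{j,l}\varphi_j(z_l)\ge c\sum_jh_j$.*

**Proof.** For an interval $I$ of indices write $h(I)=\sum_{j\in I}h_j$, and let $h$ be the total sum. The hypotheses pass to intervals, and the polygon through $z_j$, $j\in I$, has length at most $2Ch(I)$.

Call $I$ *$(k,\eta)$-flat* if all $u_j$, $j\in I$, lie within distance $\eta$ of one $k$-dimensional subspace. We construct $\eta_k,c_k\in(0,1]$ such that the conclusion holds with $c_k$ for $(k,\eta_k)$-flat families. The case $k=n$ is the lemma. For $k=0$ take $\eta_0=\frac12$ and $c_0=1$, since no nonempty family is then flat.

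Let $k\ge1$. Suppose that all $u_j$ lie within $\eta\le\eta_{k-1}/2$ of a $k$-dimensional subspace, and let $P$ be the orthogonal projection on it. Starting from the left, cut the indices into intervals $I_1,\dots,I_p$, each as short as possible subject to not being $(k-1,\eta_{k-1})$-flat. This leaves a flat remainder, possibly empty. By induction the remainder contributes at most $V/c_{k-1}$ to $h$.

Put $\gamma=c_{k-1}/2$. Each $I_q$ has two properties.

(i) There are $j_q\in I_q$ and $\zeta_q\in\{z_l\mid l\in I_q\}$ with $\varphi_{j_q}(\zeta_q)\ge\gamma h(I_q)$. If the last index $j$ carries at least half of $h(I_q)$, use $\varphi_j(z_j)=h_j$. Otherwise apply the induction hypothesis to $I_q$ without that index.

(ii) The convex hull of $0$ and the $Pu_l$, $l\in I_q$, contains a simplex $\Sigma_q$ of $k$-dimensional volume at least $v=(\eta_{k-1}/2)^k/k!$. Indeed, since $I_q$ is not flat, we can select $k$ of these vectors, each at distance more than $\eta_{k-1}/2$ from the span of its predecessors.

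Let $\Omega$ be the convex hull of $0$ and all the $Pu_j$. For $0\le q\le p$, let $\mathcal F_q$ be the convex hull of the affine functions

$$0,\qquad\varphi_j-V\quad(1\le j\le N),\qquad\varphi_j\quad(j\in I_1\cup\dots\cup I_q).$$

For $\omega\in\Omega$ define

$$\Psi_q(\omega,z)=\max\{\varphi(z)-\omega'z\mid\varphi\in\mathcal F_q,\ P\nabla\varphi=\omega\}.$$

The maximum is over a nonempty compact set. The function $\Psi_q$ is concave in $\omega$, $\eta$-Lipschitz in $z$, and nondecreasing in $q$. Replacing each $\varphi_j$ by $\varphi_j-V$ shows that $\Psi_p\le\Psi_0+V$. So the quantities

$$D_q(\omega)=\Psi_q(\omega,\zeta_q)-\Psi_{q-1}(\omega,\zeta_q)$$

are nonnegative, and telescoping gives

$$\sum_{q=1}^pD_q(\omega)\le V+2\eta\sum_{q<p}|\zeta_{q+1}-\zeta_q|\le V+4C\eta h.\tag{A.1}$$

Let $\varepsilon=\gamma/(2\gamma+4C)$, and let $\omega\in(1-\varepsilon)Pu_{j_q}+\varepsilon\Sigma_q$. Then $\omega=P\nabla\varphi$ for a function $\varphi=(1-\varepsilon)\varphi_{j_q}+\varepsilon\psi\in\mathcal F_q$, where $\psi$ is a convex combination of $0$ and the $\varphi_l$, $l\in I_q$. We have

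$$\varphi(\zeta_q)\ge[(1-\varepsilon)\gamma-2C\varepsilon]h(I_q)=\tfrac12\gamma h(I_q).$$

Every member of $\mathcal F_{q-1}$ is nonpositive at $\zeta_q$. Thus $D_q\ge\frac12\gamma h(I_q)$ on a subset of $\Omega$ of volume at least $\varepsilon^kv$.

Integrate (A.1) over $\Omega$, whose volume is at most $2^k$, and add the contribution of the remainder. This gives

$$h\le C'(V+4C\eta h)+V/c_{k-1},\qquad C'=2^{k+1}/(\gamma\varepsilon^kv).$$

The constant $C'$ does not depend on $\eta$. Choosing $\eta_k\le\eta_{k-1}/2$ with $4CC'\eta_k\le\frac12$ completes the induction. ∎

We also need two more bounds on the numbers $p_j$ formed from $x$ and $b\in B(x)$. For $e\in B(z)$ and $j\ge1$,

$$p_j\le|x-z|/j+2|e|,\tag{A.2}$$

$$jp_j^2\le2(L/\lambda)^2(b-e)'(x-z)+j|e|^2.\tag{A.3}$$

For (A.2), inequality (12) gives $j|w_j-e|^2\le(w_j-e)'(x-z-je)$.

For (A.3), write $v=v_j$, and let $\nu_x,\nu_v,\nu_z$ be the normal cone parts of $b,w_j,e$. Then

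$$(\nu_v-\nu_z)'(x-v)\le-\nu_z'(x-z)\le(\nu_x-\nu_z)'(x-z),$$

and the last expression is nonnegative. Also, by (2) and (3),

$$\begin{aligned}[T(Av)-T(Az)]'A(x-v)&\le L|Av-Az||Ax-Az|-\lambda|Av-Az|^2\\&\le\frac{L^2}{4\lambda}|Ax-Az|^2\\&\le(L/\lambda)^2[T(Ax)-T(Az)]'A(x-z).\end{aligned}$$

Adding gives $j(w_j-e)'w_j\le(L/\lambda)^2(b-e)'(x-z)$. Since $2(w_j-e)'w_j\ge p_j^2-|e|^2$, (A.3) follows.

**Proof of Lemma 5.** We write $\lesssim$ for inequality up to a factor depending only on the quantities listed in the lemma. We may assume that not all $d_k$ vanish. For $i\ge0$ let

$$\ell_i=\Big(2^i\sum_{2^i\le k<2^{i+1}}|d_k|^2\Big)^{1/2}.$$

Then $\sum_k|d_k|\le\sum_i\ell_i$, and $\{\ell_i\}$ is bounded by Lemma 4. Choose $s_i\in[2^i,2^{i+1})$ with $|d_{s_i}|\le2^{-i}\ell_i$, and put $\xi_i=x_{s_i}$ and $e_i=b_{s_i}$. Then

$$|e_i|\lesssim2^{-i}\ell_i,\qquad|\xi_i-\xi_l|\le\ell_l+\dots+\ell_i\quad(l<i).\tag{A.4}$$

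Call $g$ a *peak* if $\ell_i\le2^{|i-g|/4}\ell_g$ for all $i$. A peak has $\ell_g>0$. For each $i$, the function $g\mapsto2^{-|i-g|/4}\ell_g$ attains its maximum, and by the triangle inequality any maximizer is a peak. Hence

$$\ell_i\le2^{-|i-g|/4}\ell_g\quad\text{for some peak }g=g(i).\tag{A.5}$$

*Step 1: separation at a peak.* We find an integer $r\ge1$ and $c>0$, depending only on the listed quantities, with the following property. For each peak $g\ge r$ there is a unit vector $u$ such that

$$u'(\xi_{g-1}-z)\ge c\ell_g,\quad\forall z\in X^*\cup\{\xi_i\mid i\ge g+r-1\}.\tag{A.6}$$

Let $g\ge1$ be a peak, and put $\tau=2^g$ and $\ell=\ell_g$. By (A.4), for $i\ge g-1$,

$$|e_i|\lesssim2^{-3(i-g)/4}\ell/\tau,\qquad|\xi_i-\xi_{g-1}|\lesssim2^{(i-g)/4}\ell.\tag{A.7}$$

Form $p_j$ from $x=\xi_{g-1}$ and $b=e_{g-1}$. Then $p_j\le p_0\lesssim\ell/\tau$. For $j\ge\tau$, apply (A.2) with $(z,e)=(\xi_i,e_i)$, where $2^i\le j<2^{i+1}$. This gives $p_j\lesssim(j/\tau)^{-3/4}\ell/\tau$. So if $Q\le\tau$ is a power of 2 and $J=\tau/Q$, then

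$$\sum_{j<J}p_j^2+\sum_{j\ge Q\tau}p_j^2\lesssim Q^{-1/2}\ell^2/\tau,\qquad\sum_{J\le j<Q\tau}p_j^2\le Q^2Jp_J^2.$$

On the other hand, (20) gives $\ell^2/\tau\le R_{s_{g-1}}\le C_1\sum_jp_j^2$. Fix $Q$ so large that the two outer sums total at most $\ell^2/(2C_1\tau)$. For all peaks with $2^g\ge Q$ we then have

$$Jp_J^2\ge c_0\ell^2/\tau,\qquad c_0=1/(2C_1Q^2).$$

By (A.3), for any $e\in B(z)$,

$$2(L/\lambda)^2e_{g-1}'(\xi_{g-1}-z)\ge c_0\ell^2/\tau-J|e|^2-2(L/\lambda)^2|e||\xi_{g-1}-z|.$$

For $z\in X^*$ take $e=0$. For $(z,e)=(\xi_i,e_i)$ with $i\ge g$, the two subtracted terms are $\lesssim2^{-(i-g)/2}\ell^2/\tau$ by (A.7). Choose $r$ so that $2^r\ge Q$ and these terms total at most $c_0\ell^2/(2\tau)$ when $i\ge g+r-1$. Then $e_{g-1}\ne0$, and division by $|e_{g-1}|\lesssim\ell/\tau$ gives (A.6).

*Step 2: summation over peaks.* Let $g_1$ be the least peak that is at least $r$, and let $g_{j+1}$ be the least peak that is at least $g_j+r$. This list may be finite or empty.

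Let $g_j\le i\le g_{j+1}$. The peak $g(i)$ in (A.5) is either less than $g_j+r$ or at least $g_{j+1}$. Comparing it with the peak $g_j$ in the first case and with $g_{j+1}$ in the second, we obtain

$$\ell_i\le2^{r/2}\,2^{-(i-g_j)/4}\ell_{g_j}+2^{-(g_{j+1}-i)/4}\ell_{g_{j+1}}.$$

Also $\ell_{g_j-1}\le2^{1/4}\ell_{g_j}$. Put $z_j=\xi_{g_j-1}$ and $h_j=c\ell_{g_j}$. By (A.4),

$$|z_{j+1}-z_j|\lesssim h_j+h_{j+1}.$$

With the unit vectors from (A.6), every finite initial part of this sequence satisfies the hypotheses of Lemma A.1. Each $\varphi_j$ is 1-Lipschitz and, by (A.6), nonpositive on $X^*$. Hence $\varphi_j(z_l)\le\rho(z_l)$, and Lemma A.1 gives

$$\sum_j\ell_{g_j}\lesssim\sup_k\rho(x_k).$$

Every peak $g\ge r$ lies in some interval $[g_j,g_j+r)$, and then $\ell_g\lesssim\ell_{g_j}$. Every peak $g<r$ has $\ell_g\le(2^rR_0)^{1/2}$. Summing (A.5) over $i$, we conclude that

$$\sum_i\ell_i\lesssim\sum_{g\text{ a peak}}\ell_g\lesssim R_0^{1/2}+\sup_k\rho(x_k).\qquad∎$$

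## References

[1] P. Auscher and M. Egert, "On non-autonomous maximal regularity for elliptic operators in divergence form", *Archiv der Mathematik* 107 (2016) 271–284.

[2] J.-B. Baillon and G. Haddad, "Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones", *Israel Journal of Mathematics* 26 (1977) 137–150.

[3] A. Beck and L. Tetruashvili, "On the convergence of block coordinate descent type methods", *SIAM Journal on Optimization* 23 (2013) 2037–2060.

[4] D.P. Bertsekas and E.M. Gafni, "Projection methods for variational inequalities with application to the traffic assignment problem", *Mathematical Programming Study* 17 (1982) 139–159.

[5] D.P. Bertsekas and J.N. Tsitsiklis, *Parallel and distributed computation: Numerical methods* (Prentice-Hall, Englewood Cliffs, 1989). General background on Gauss–Seidel projection methods.

[6] Y.T. Chow, T. Wu and W. Yin, "Cyclic coordinate update algorithms for fixed-point problems: Analysis and applications", arXiv:1611.02456 (2016).

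[7] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications", *Journal of Geometric Analysis* 25 (2015) 1211–1239.

[8] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes", in: *Splitting methods in communication, imaging, science, and engineering* (Springer, Cham, 2016) pp. 115–163.

[9] D. Gabay, "Applications of the method of multipliers to variational inequalities", in: M. Fortin and R. Glowinski, eds., *Augmented Lagrangian methods* (North-Holland, Amsterdam, 1983) pp. 299–331.

[10] A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[11] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications", *Studia Mathematica* 34 (1970) 43–68.

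[12] Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: A general approach", *Annals of Operations Research* 46 (1993) 157–178.

[13] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions", *Geometriae Dedicata* 38 (1991) 211–227.

[14] P. Oswald, "On the convergence rate of SOR: A worst case estimate", *Computing* 52 (1994) 245–255.

[15] J.-S. Pang, "Asymmetric variational inequality problems over product sets: Applications and iterative methods", *Mathematical Programming* 31 (1985) 206–219.

[16] C. Song and J. Diakonikolas, "Cyclic coordinate dual averaging with extrapolation", arXiv:2102.13244 (2021).

[17] P. Tseng, "Further applications of a splitting algorithm to decomposition in variational inequalities and convex programming", *Mathematical Programming* 48 (1990) 249–263.

[18] Y. Wei, X. Cai and J. Diakonikolas, "Adaptive delayed-update cyclic algorithm for variational inequalities", arXiv:2603.29128 (2026).

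[19] G. Zames and P.L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities", *SIAM Journal on Control* 6 (1968) 89–108.
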